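\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{When Does Affirmative Action Have a Tipping Point?\\
General Abilities and Downward Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari and Kleinberg showed that a society maximizing its payoff over many generations uses socioeconomic affirmative action exactly when its disadvantaged group exceeds a tipping point. Their proof covers uniform abilities and balanced background mobility. We determine how far the conclusion extends. Let $\delta$ be the net rate of downward mobility and $\gamma$ the discount factor. For $\delta\le0$ we give the exact tipping point for general distributions of ability. For $\delta>0$, previously studied only by simulation, we prove that the uniform model has a tipping point whenever $\gamma(1+\delta)^2\le1$ and at most half the population receives the opportunity. Both results are close to best possible. The first fails for every $\delta>0$, and the second fails once $\gamma(1+\delta)^2>1+\delta^2/(1+\delta)$. Indeed, for every $\delta>0$, the optimal policy in the uniform model can switch affirmative action on and off arbitrarily many times as the disadvantaged group grows.
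\end{abstract}

\section{Introduction}

A place at a university affects the student who receives it, and it also affects the circumstances in which that student's children grow up. \citet{durlauf} observed that this makes efficient admission rules hard to describe. \citet{hk} obtained such a description in a model with a disadvantaged group $D$ and an advantaged group $A$. Their planner cares only about the discounted number of people who succeed at an opportunity. Even so, it sets a lower threshold for $D$ than for $A$ precisely when the share of $D$ exceeds an explicit \emph{tipping point}.

Their proof uses two special features: abilities are uniform, and the background movements between the groups cancel. Here we ask whether the tipping point depends on these features. We find that the shape of the ability distribution is immaterial as long as the population does not drift downward. When it does drift downward, the answer depends on how the drift compares with society's discounting.

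\xhdr{The Model in Brief}
Each generation, an $\alpha$ fraction of the population receives the opportunity, and members of $D$ who succeed join $A$. A child of group $A$ or $D$ then redraws its group from the population with probability $p_A$ or $p_D$, respectively. We call $\delta=p_A-p_D$ the net downward mobility, and write $\gamma$ for the discount factor. In the \emph{uniform model} of \citet{hk}, success probabilities are uniform on $[0,\sigma]$ in $D$ and on $[\tau,\sigma+\tau]$ in $A$. For this model with $\delta=0$, their Theorem~1 gives the tipping point
\begin{equation}\label{eq:hk}
\max\left\{0,\ \min\left\{1-\alpha,\ 1-\frac{\alpha\sigma}{2\tau}\left(1+\sqrt{1+\frac{2\tau\gamma}{1-\gamma}}\right)\right\}\right\}.
\end{equation}

\xhdr{Summary of Results}
Theorem~\ref{thm:up} gives the tipping point for every $\delta\le0$ and for general distributions of success probability. It contains \eqref{eq:hk} as a special case.

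Our main result, Theorem~\ref{thm:down}, concerns $\delta>0$, where the dynamics no longer preserve concavity of the value function. It shows that the uniform model has a tipping point for all $\sigma,\tau$ and all $\alpha\le1/2$, provided that
\[
\gamma(1+\delta)^2\le1 .
\]
It also says exactly when this point is zero, so that affirmative action is used at every state.

Theorem~\ref{thm:fail} marks the limits of both statements. No extension of Theorem~\ref{thm:up} to any $\delta>0$ is possible, and the constant $1$ above cannot be raised beyond $1+\delta^2/(1+\delta)$. For example, when $\gamma=0.9$, a tipping point is guaranteed for $\delta\le0.054$ and can fail to exist for every $\delta\ge0.056$. With a suitable discount factor, the region of affirmative action can have arbitrarily many components.

\xhdr{Limitations and Interpretations}
For $\delta>0$ we do not obtain a closed form for a positive tipping point. We also leave open the case $\alpha>1/2$ and the window of width less than $\delta^2$ between our two conditions. Our counterexamples use small $\sigma$; they show what the model permits, and they are not calibrated to data.

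\subsection*{Related Work}

\xhdr{Long-term Effects of Selection}
\citet{liu} and \citet{mouzannar} study how fairness constraints change the populations to which they are applied. \citet{acharya} analyze wealth dynamics under a myopic university, together with interventions such as subsidies. \citet{pokharel} show how disparities arise by chance under a fixed meritocratic rule, also with capacity below one half. \citet{valdrighi} give conditions under which a fairer policy outperforms a less fair one on the population it induces. These papers use different models, and we know of no earlier extension of \eqref{eq:hk}.

\xhdr{Dynamic Programming without Concavity}
Complicated optimal behavior under non-concave dynamics is familiar from growth theory \citep{skiba,dechert}. Our tools are classical in origin. We carry shape restrictions through value iteration \citep{stokey}, use a nonsmooth multiplier rule in the style of \citet{clarke}, and replace concavity by semiconcavity \citep{cannarsa}. The work lies in finding a semiconcavity bound tight enough to decide the policy. Our oscillating example rests on the linearization of a map at a repelling fixed point, due to Koenigs; a similar mechanism produces periodic fluctuations in branching processes \citep{harris}.

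\xhdr{Comparison with \citet{hk}}
The model and the tipping-point question are theirs. So is the idea of locating the point by a first-order condition against the policy that never admits anyone from $D$, which we use for Theorem~\ref{thm:up}. They state that their analysis extends to $p_D>p_A$, without giving the resulting point. They study $p_D<p_A$ numerically, observing non-monotone thresholds, and they list non-uniform abilities as a direction for future work.

\section{A Dynamic Model}

\subsection*{Agents and Success Probabilities}
Index $D$ by $0$ and $A$ by $1$. Let $S_j$ be the success probability of a random member of group $j$, and let $Q_j(q)$ be the value exceeded by a $q$ fraction of that group. We call the pair \emph{admissible} if $Q_0,Q_1:[0,1]\to[0,1]$ are continuous and strictly decreasing, with $Q_0<Q_1$ everywhere. This is assumed throughout. Put
\[
\sigma=Q_0(0),\qquad H_j(q)=\int_0^qQ_j(v)\,dv .
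\]
The uniform model has $Q_0(q)=\sigma(1-q)$ and $Q_1=Q_0+\tau$, where $\sigma,\tau>0$ and $\sigma+\tau\le1$. In that model we write $T=\tau/\sigma$. We always take $\alpha,\gamma\in(0,1)$ and $\delta\in[-1,1]$.

\subsection*{Thresholds and Payoffs}
The state $x$ is the share of $D$ (called $\phi_0$ by \citealp{hk}), and $z=1-x$. An action is the mass $u$ of opportunities given to $D$, subject to
\[
\max\{0,\alpha-z\}\le u\le\min\{\alpha,x\}.
\]
The feasible pairs $(x,u)$ form a convex polygon $\cP$. The admission rates are $q_0=u/x$ and $q_1=(\alpha-u)/z$, and the thresholds are $\theta_j=Q_j(q_j)$. As in \citet{hk}, a group admitted in full has its threshold at the bottom of its range, and the threshold of a group with no recipients may be raised freely. The payoff, and the share of $D$ after successes are counted, are
\[
R(x,u)=xH_0(q_0)+zH_1(q_1),\qquad Y(x,u)=x-xH_0(q_0)\in[(1-\sigma)x,\,x].
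\]
We write $y=Y(x,u)$ and $w=1-y$, and note that $z\le w\le z+u$. Since each $H_j$ is concave, $R$ is concave and $Y$ is convex on $\cP$. Both are Lipschitz, and for $0<x<1$ they are continuously differentiable, with $\partial_uR=\theta_0-\theta_1$ and $\partial_uY=-\theta_0$.

\subsection*{Dynamics over Multiple Periods}
Background mobility takes $y$ to the next state
\[
g(y)=(1-p_D)y+p_Dy^2+p_Ay(1-y)=y+\delta y(1-y).
\]
This is an increasing bijection of $[0,1]$, with $g'>0$ on $(0,1)$. We write $g^t$ for its iterates and set $\beta=\gamma g'(0)=\gamma(1+\delta)$. Society maximizes $\sum_{t\ge0}\gamma^tR(x_t,u_t)$.

\section{Theoretical Analysis for $p_D\ge p_A$}

\subsection*{The Decision Process}
This subsection applies to every $\delta$. For a continuous function $U$, let
\[
(\cB U)(x)=\max_u\ \{R(x,u)+U(Y(x,u))\}.
\]
By the contraction principle, there is a unique continuous \emph{value function} $V$ with $V=\cB U$ and $U=\gamma V\circ g$. It is the uniform limit of the Lipschitz functions given by
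\[
V_0=0,\qquad U_n=\gamma V_n\circ g,\qquad V_{n+1}=\cB U_n .
\]
Bounds on derivatives of Lipschitz functions are understood almost everywhere. Continuous bounds of this kind pass to uniform limits. Appendix~\ref{app:value} shows that each $V_n$ is nonincreasing, and that $V(x)+m_0x$ is nonincreasing for some $m_0>0$.

\begin{definition}[Tipping Point]
A state $x\in(0,1)$ is \emph{passive} if $u=0$ is feasible and optimal there, and \emph{active} otherwise. The process has \emph{tipping point} $\phi^*\in[0,1-\alpha]$ if the set of passive states is $(0,\phi^*]$.
\end{definition}

The passive states form a relatively closed subset of $(0,1)$, by continuity of $V$. The next lemma shows that our definition expresses the conclusion of Theorem~1 of \citet{hk}.

\begin{lemma}[Strict Affirmative Action]\label{lem:aa}
At a passive state, some optimal policy uses a common threshold for both groups. At an active state, every optimal policy has $\theta_0<\theta_1$.
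\end{lemma}
\begin{proof}
Let $u$ be optimal. If $u$ cannot be raised, then $q_0=1$ or $q_1=0$, so $\theta_0\le Q_0(q_1)<\theta_1$. If it can be raised, then $\theta_0>0$, and optimality gives $(1+\gamma m_0g'(y))\theta_0\le\theta_1$. Thus $Q_0(q_0)<Q_1(q_1)$ in all cases. When $u=0$, the threshold for $D$ can be raised from $\sigma$ to $\theta_1$ without changing the allocation.
\end{proof}

Two functions on $[0,1-\alpha]$ govern passivity:
\[
h(x)=-\frac{d}{dx}R(x,0)=\E\big(S_1-Q_1(\alpha/z)\big)^+,\qquad c(x)=\frac{Q_1(\alpha/z)}{\sigma}-1 .
\]
The first is the marginal payoff from enlarging $A$ when only $A$ is served. The second is the payoff lost per family promoted when the best members of $D$ replace the marginal members of $A$. Both are continuous; $h$ is positive and increasing, and $c$ is strictly decreasing. In the uniform model,
\[
h(x)=\frac{\sigma\alpha^2}{2z^2},\qquad c(x)=T-\frac{\alpha}{z}.
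\]
Comparing $-U'$ with $c$ gives a test for global optimality that needs no concavity.

\begin{lemma}[Passivity Test]\label{lem:test}
Let $U$ be any continuous nonincreasing function, let $0<x<1$, and put $f(u)=R(x,u)+U(Y(x,u))$.
\begin{itemize}
\item[(i)] If $U$ is Lipschitz with $-U'\le c$ on an interval $J\subseteq[0,1-\alpha]$, then $f$ is strictly decreasing on $\{u:Y(x,u)\in J\}$. In particular, $u=0$ is the unique maximizer if $J\supseteq[(1-\sigma)x,x]$.
\item[(ii)] If $u=0$ is a maximizer, then $\limsup_{y\uparrow x}\frac{U(y)-U(x)}{x-y}\le c(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $q_1w\le q_1z+u=\alpha$. Hence, if $u>0$, $y\le1-\alpha$ and $0\le\lambda\le c(y)$, then
\begin{equation}\label{eq:test}
(1+\lambda)\theta_0<(1+c(y))\sigma=Q_1(\alpha/w)\le\theta_1 .
\end{equation}
Since $f'=(1-U'(y))\theta_0-\theta_1$, this proves (i). For (ii), divide $f(u)-f(0)\le0$ by $u$ and let $u\downarrow0$.
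\end{proof}

\subsection*{Characterization of the Optimal Policy}
For $\beta<1$, define $\lambda_*=\beta h(0)/(1-\beta)$.

\begin{theorem}\label{thm:up}
Let $\delta\le0$. For every admissible pair and all $\alpha,\gamma$, the optimal action is unique at each state, and the process has the tipping point
\[
\phi^*=\max\big(\{0\}\cup\{x\in[0,1-\alpha]:L(x)\le c(x)\}\big),\qquad L(x)=\sum_{t\ge1}\gamma^t(g^t)'(x)\,h(g^t(x)).
\]
Moreover, $\phi^*=0$ if and only if $\lambda_*\ge c(0)$.
\end{theorem}
\begin{proof}
The iterates $g^t$ are convex and increasing, with $g^t(x)\le x$ and $(g^t)'(x)\le1/z$. So $L$ is continuous and nondecreasing, and $L(0)=\lambda_*$. Thus $L-c$ is strictly increasing, which gives the last assertion.

If $V_n$ is concave and nonincreasing, so is $U_n$. Then $R+U_n(Y)$ is concave on $\cP$, and $V_{n+1}$ is concave. Hence $U$ is concave, and strict concavity of $R$ in $u$ gives uniqueness. If $b$ is passive, Lemma~\ref{lem:test}(ii) gives $-U'\le c(b)\le c$ on $[0,b]$, so every smaller state is passive by (i). The passive set is therefore $(0,b]$ for some $b\ge0$.

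Let $V^\circ(x)=\sum_{t\ge0}\gamma^tR(g^t(x),0)$ and $U^\circ=\gamma V^\circ\circ g$, so that $-(U^\circ)'=L$. The state never increases, so $U=U^\circ$ on $[0,b]$. If $b>0$, Lemma~\ref{lem:test}(ii) yields $L(b)\le c(b)$. Hence $b\le\phi^*$.

Conversely, suppose $\phi^*>0$. No policy leaves $[0,\phi^*]$, and $L\le c$ on this interval. By Lemma~\ref{lem:test}(i), $V^\circ$ solves the Bellman equation there with maximizer $u=0$. The solution is unique, so $b\ge\phi^*$.
\end{proof}

\xhdr{Insights from the Analysis}
When $\delta=0$ the series is geometric. A state $x\le1-\alpha$ is then passive exactly when the threshold $\theta=Q_1(\alpha/z)$ satisfies
\[
\theta-\sigma\ \ge\ \frac{\gamma\sigma}{1-\gamma}\,\E(S_1-\theta)^+ .
\]
In the uniform model this reads $\tau z^2-\alpha\sigma z\ge\gamma\alpha^2\sigma^2/(2(1-\gamma))$, which gives \eqref{eq:hk}. For every $\delta\le0$, the tipping point depends on group $D$ only through the success probability $\sigma$ of its best members.

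\section{Theoretical Analysis for $p_D<p_A$}

From now on $\delta>0$. As $D$ grows, advantaged candidates become scarcer, which makes a promotion more valuable. But $g'$ also falls, so less of a promotion's effect reaches later generations. The existence of a tipping point depends on the balance of these two effects.

\subsection*{When the Tipping Point Survives}

\begin{theorem}\label{thm:down}
Consider the uniform model with $\delta>0$, $\alpha\le1/2$ and $\gamma(1+\delta)^2\le1$. For all $\sigma$ and $\tau$, the process has a tipping point $\phi^*$. Moreover, $\phi^*=0$ if and only if $\lambda_*\ge c(0)$, that is, if and only if
\[
\tau\le\alpha\sigma+\frac{\gamma(1+\delta)\,\alpha^2\sigma^2}{2\,(1-\gamma(1+\delta))}.
\]
\end{theorem}

The proof uses three lemmas. Lemma~\ref{lem:slope} bounds the slope of $U$, which makes all states up to a point $x_1$ passive. Lemma~\ref{lem:curv} bounds the curvature of $U$ beyond $x_1$, tightly enough that $-U'-c$ is nondecreasing there. Lemma~\ref{lem:small} describes the states near $0$. The first two are proved in Appendix~\ref{app:proofs}.

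\begin{lemma}[Slope Bound]\label{lem:slope}
Assume the hypotheses of Theorem~\ref{thm:down} and $T>\alpha$. There are $\bar q\in[\alpha,\min\{1,T\}]$ and $\Pi>0$ for which the quantities
\[
x_1=1-\frac{\alpha}{\bar q},\qquad\eta=\frac{\sigma(\alpha+\bar q)}{2},\qquad\bar\lambda(y)=\frac{\gamma\Pi\,g'(y)}{1-g(y)}
\]
have the following properties.
\begin{itemize}
\item[(i)] $2\gamma\delta\Pi\ge\alpha\eta$, with equality unless $x_1=1-\alpha$.
\item[(ii)] $\bar\lambda$ is increasing, and $\bar\lambda(x_1)\ge c(x_1)$, with equality unless $x_1=0$.
\item[(iii)] For all $n$, we have $-V_n'\le\Pi/z$ and $-U_n'\le\min\{\bar\lambda,\,T/(1-\alpha)\}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Curvature Bound]\label{lem:curv}
In the setting of Lemma~\ref{lem:slope}, if $x_1<1-\alpha$, then $U(y)+\alpha\log(1-y)$ is concave on $[x_1,1)$. Consequently $-U'-c$ is nondecreasing on $[x_1,1-\alpha]$.
\end{lemma}

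\begin{lemma}[Small States]\label{lem:small}
Let $\delta>0$, with any admissible pair and any $\alpha,\gamma$. If all states in some interval $(0,b]$ with $b>0$ are passive, then $\beta<1$, $\lambda_*\le c(0)$, and $-U'$ has essential limit $\lambda_*$ at $0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}(ii), the upper left Dini derivative of the continuous function $-U$ is at most $c(0)$ on $(0,b]$. So $U$ is Lipschitz there, with $0\le-U'\le c(0)$. Near $0$ we have $V=R(\cdot,0)+U$, and hence
\begin{equation}\label{eq:passive}
-U'(y)=\gamma g'(y)\big[h(g(y))-U'(g(y))\big].
\end{equation}
The essential lower and upper limits of $-U'$ at $0$ therefore both solve $\ell=\beta(h(0)+\ell)$ in $[0,c(0)]$. Since $h(0)>0$, the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
If $T\le\alpha$, then $c<0$ on $(0,1-\alpha]$. No state is passive, and $\lambda_*\ge c(0)$, as claimed. Assume now that $T>\alpha$.

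By Lemma~\ref{lem:slope}, $U$ is Lipschitz and $-U'\le c(x_1)\le c$ on $(0,x_1)$. Let $b$ be passive. If $b>x_1$, then Lemmas~\ref{lem:test}(ii) and~\ref{lem:curv} give $-U'\le c$ on $(x_1,b)$ as well. In either case $-U'\le c$ on $(0,b)$, so every smaller state is passive. The passive set is relatively closed, and so a tipping point exists.

Suppose $\lambda_*<c(0)$, and let $\ell$ be the essential upper limit of $-U'$ at $0$. Lemmas~\ref{lem:static}(iii) and~\ref{lem:env} in Appendix~\ref{app:value} give $\ell\le\beta(h(0)+\ell)$. So $\ell\le\lambda_*<c(0)$, and all small states are passive.

Conversely, suppose $\phi^*>0$. Lemma~\ref{lem:small} gives $\lambda_*\le c(0)$, and we must exclude equality. Equality would force $x_1=0$, since otherwise $-U'\le c(x_1)<c(0)$ near $0$. Then $-U'-c$ would be nondecreasing and nonpositive on $(0,\phi^*)$ with limit $0$ at $0$, and so would vanish there. By \eqref{eq:passive}, $c=\gamma g'\cdot(h+c)\circ g$ would hold as an identity of rational functions. But at $y=1$ the left side has a simple pole, while the right side has a pole of order $2$ (order $3$ if $\delta=1$).
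\end{proof}

\subsection*{When It Does Not}

\begin{theorem}\label{thm:fail}
Let $\delta>0$.
\begin{itemize}
\item[(a)] For all $\alpha$ and $\gamma$, some admissible pair has no tipping point.
\item[(b)] If $\gamma(1+\delta)^2>1+\delta^2/(1+\delta)$, then for every $\alpha<1/2$ there are $\sigma,\tau$ for which the uniform model has no tipping point.
\item[(c)] For every $\alpha$ and $k\ge1$, there are $\gamma,\sigma,\tau$ for which the uniform model has states $s_1<s_2<\dots<s_{2k}$ that are alternately passive and active.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For (a) and (b), we produce a passive state while violating the conclusion of Lemma~\ref{lem:small}, so that active states lie below it.

\xhdr{Insights from the Analysis}
Under downward mobility a small disadvantaged group grows by a factor of about $1+\delta$ per generation. A patient society may therefore use affirmative action while $D$ is small in order to delay that growth, abandon it at intermediate sizes, and resume it when $A$ becomes scarce. The repeated switching in (c) arises because generations are discrete. The value of a small delay depends on where the trajectory first lands in the region in which $A$ cannot fill the available places, and this position is nearly periodic in $\log x$.

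\section{Discussion and Future Directions}

A tipping point exists for every admissible pair of distributions if and only if $p_D\ge p_A$. In the uniform model with scarce opportunities, it also survives net downward mobility up to $\gamma^{-1/2}-1$, and this bound is asymptotically sharp as $\gamma\to1$. Beyond that range, the fact that affirmative action is unprofitable at one state need not imply that it is unprofitable when the disadvantaged group is smaller.

It remains to close the second-order window between Theorems~\ref{thm:down} and~\ref{thm:fail}(b), and to treat $\alpha>1/2$. It would also be useful to know which restrictions on the distributions, such as log-concavity, allow a version of Theorem~\ref{thm:down}, and whether a single instance can switch infinitely often.

\appendix

\section{Properties of the Value Function}\label{app:value}

We do not assume that $V$ is differentiable. Instead we control its slope through a one-generation problem in which each promotion earns a bonus $\lambda\ge0$:
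\[
\Phi(x,\lambda)=\max_u\ \{R(x,u)-\lambda Y(x,u)\}.
\]
The objective has the strictly decreasing derivative $(1+\lambda)\theta_0-\theta_1$ in $u$. Its maximizer $u(x,\lambda)$ is thus unique and continuous. The maximizer admits the agents whose score, $(1+\lambda)S_0$ or $S_1$, exceeds a cutoff $\mu$ that fills the capacity. These cutoffs are the minimizers in
\[
\Phi(x,\lambda)=-\lambda x+\min_\mu\big\{\alpha\mu+x\,\E((1+\lambda)S_0-\mu)^++z\,\E(S_1-\mu)^+\big\}.
\]
Call $x\in(0,1)\setminus\{\alpha,1-\alpha\}$ \emph{regular}. At a regular state some $q_j$ lies in $(0,1)$, so the cutoff is unique and nonnegative. The envelope theorem then gives
\begin{equation}\label{eq:M}
M(x,\lambda):=-\partial_x\Phi(x,\lambda)=\lambda+\E(S_1-\mu)^+-\E((1+\lambda)S_0-\mu)^+ .
\end{equation}

\begin{lemma}[One Generation]\label{lem:static}
There is a constant $m_0>0$ such that, at every regular $x$:
(i) $M(x,\lambda)$ is nondecreasing in $\lambda$;
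(ii) $m_0\le M(x,\lambda)\le\lambda+\E S_1$;
(iii) $M(x,\lambda)\le\lambda+h(x)$ if $x<1-\alpha$.
\end{lemma}
\begin{proof}
(i) Since $\partial_\lambda\Phi=-Y(x,u(x,\lambda))$, it suffices to show that $Y(x,u(x,\lambda))$ is nondecreasing in $x$. Take $x<x'$, and use primes for the solution at $x'$. We cannot have both $q_0'>q_0$ and $q_1'<q_1$. For then $u$ could be raised and $u'$ lowered, and optimality would give
\[
\theta_1'\le(1+\lambda)\theta_0'<(1+\lambda)\theta_0\le\theta_1<\theta_1'.
\]
Each of $q_0'\le q_0$ and $q_1'\ge q_1$ implies $u'\le u+(x'-x)$. On the cone $0\le u\le x$, the formula for $Y$ is nonincreasing in $u$, and its derivative in direction $(1,1)$ is $1-H_0(q_0)-(1-q_0)\theta_0\ge1-\sigma$. Hence $Y(x',u')\ge Y(x,u)$.

(ii) The upper bound follows from $\mu\ge0$. At $\lambda=0$, some $q_j$ is at least $\alpha$, so $\mu\le Q_1(\alpha)$. By (i) and \eqref{eq:M},
\[
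M(x,\lambda)\ge M(x,0)\ge\int_0^\alpha\big(Q_1(v)-\max\{Q_0(v),Q_1(\alpha)\}\big)\,dv=:m_0>0 .
\]

(iii) Here $q_1\le\alpha/z<1$, so $\mu\ge\theta_1\ge Q_1(\alpha/z)$.
\end{proof}

\begin{lemma}[Shadow Prices]\label{lem:env}
Let $U$ be continuous and let $W=\cB U$ be differentiable at a regular state $x$. Let $u$ be a maximizer there, and put $y=Y(x,u)$. Suppose that near $y$ the function $U$ is Lipschitz and $\ell^-\le-U'\le\ell^+$, where $\ell^\pm$ are continuous and nonnegative. Then $-W'(x)=M(x,\lambda)$ and $u=u(x,\lambda)$ for some $\lambda\in[\ell^-(y),\ell^+(y)]$.
\end{lemma}
\begin{proof}
The function $R+U(Y)-W$ attains its maximum over $\cP$ at $(x,u)$. Taking difference quotients along $v=(v_1,v_2)\in\cP-(x,u)$ gives
\[
\min_{\lambda\in[\ell^-(y),\ell^+(y)]}\ \big\{(\nabla R-\lambda\nabla Y)\cdot v-W'(x)v_1\big\}\le0 .
\]
The expression is affine in each of $v$ and $\lambda$, and both range over compact convex sets. By the minimax theorem, a single $\lambda$ works for all $v$. Therefore $(x,u)$ maximizes the concave function
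\[
(x',u')\mapsto R(x',u')-\lambda Y(x',u')-W'(x)x'
\]
over $\cP$. This gives $u=u(x,\lambda)$ and $\partial_x\Phi(x,\lambda)=W'(x)$.
\end{proof}

By induction, the two lemmas give $-V_n'\ge m_0$ for $n\ge1$. Hence $V(x)+m_0x$ is nonincreasing.

\xhdr{Formulas for the Uniform Model}
Write $d=q_1-q_0$ and $H=H_0(q_0)=\sigma q_0(1-q_0/2)$. Every feasible action satisfies
\begin{equation}\label{eq:ids}
zd=\alpha-q_0,\qquad q_1=\alpha+xd,\qquad\theta_1-\theta_0=\sigma(T-d),\qquad w=z+xH .
\end{equation}
For a nonincreasing continuation value, and in particular in the problem defining $\Phi$, every maximizer has $d\le T$. Otherwise $\theta_0>\theta_1$, and raising $u$ is feasible and profitable. Evaluating \eqref{eq:M} at $u(x,\lambda)$ gives
\begin{equation}\label{eq:Munif}
M(x,\lambda)=\begin{cases}
\lambda+\frac\sigma2\big(q_1^2-(1+\lambda)q_0^2\big)&\text{if }q_1<1,\\[2pt]
\lambda(1+H)+\sigma\big(T-\lambda-d^2/2\big)&\text{if }q_1=1.
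\end{cases}
\end{equation}
In the first case $\mu>\tau$, and in the second $\mu=(1+\lambda)\sigma d\le\tau$.

\section{Omitted Proofs}\label{app:proofs}

In the proofs of Lemmas~\ref{lem:slope} and~\ref{lem:curv} we use $1-g(y)=w(1-\delta y)\ge w^2$, together with
\begin{equation}\label{eq:e}
e(y):=\frac{w\,g'(y)}{1-g(y)}=1+\frac{\delta w}{1-\delta y}\le1+\delta\min\{1,\,w+\delta\}.
\end{equation}
The last bound holds because $\frac{w}{1-\delta y}\le1$ and $\frac{w}{1-\delta y}=w+\delta y\frac{w}{1-\delta y}$.

\subsection*{Proof of Lemma~\ref{lem:slope}}

\emph{Choice of constants.} The function $\bar\lambda(y)=\gamma\Pi\big(\frac1w+\frac{\delta}{1-\delta y}\big)$ is increasing, and $c(x_1)=T-\bar q$. Start from $\bar q=\alpha$ and $2\gamma\delta\Pi=\alpha\eta$. Raise $\bar q$ continuously to $1$ while maintaining this equation, and after that raise $\Pi$ alone. Stop as soon as $\bar\lambda(x_1)\ge T-\bar q$. This gives (i), (ii) and $\bar q\le T$.

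\emph{The constant bound.} For $\lambda=T/(1-\alpha)$, the one-generation solution is $q_0=q_1=\alpha$, so $M(x,\lambda)\le\lambda$ by \eqref{eq:Munif}. Since $\gamma g'\le\beta<1$, Lemmas~\ref{lem:static}(i) and~\ref{lem:env} give $-U_n'\le T/(1-\alpha)$ by induction.

\emph{The bound $\Pi/z$.} This holds for $V_0$. Suppose that $-V_n'\le\Pi/z$, which is equivalent to $-U_n'\le\bar\lambda$. For almost every $x$, Lemma~\ref{lem:env} gives $-V_{n+1}'(x)=M(x,\lambda)$ with $\lambda\le\bar\lambda(Y(x,u(x,\lambda)))$. The right side of this inequality is continuous and bounded in $\lambda$. So we may raise $\lambda$ until equality holds, and this does not decrease $M$. It therefore suffices to bound $M=M(x,\lambda)$ when $u=u(x,\lambda)$ and $\lambda=\bar\lambda(y)$. We claim that
\begin{equation}\label{eq:key}
zM\le w\lambda+\frac{\alpha\eta}{2}(1+y).
\end{equation}
Given the claim, (i) and \eqref{eq:e} complete the induction:
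\[
zM\le\gamma\Pi\big(e(y)+\delta(1+y)\big)\le\gamma\Pi(1+\delta)^2\le\Pi .
\]

Two observations prepare the proof of \eqref{eq:key}. First, $\bar q\ge\alpha$ implies $\sigma(\alpha+\bar qy)\le\eta(1+y)$. So \eqref{eq:key} follows from
\begin{equation}\label{eq:key2}
zM\le w\lambda+\frac{\sigma\alpha}{2}(\alpha+\bar qy).
\end{equation}
Second, $u>0$ implies $y\ge x_1$, and hence $T-\lambda\le\bar q$. Indeed, if $y<x_1$, then $\lambda\le c(y)$ by (ii). By \eqref{eq:test}, $u$ must then be the smallest feasible action. Being positive, it equals $\alpha-z$. This gives $w\le\alpha$, so $y\ge x_1$ after all.

\emph{Case 1: $u=0$.} Here $y=x$, and optimality gives $\bar\lambda(x)\le c(x)$. By (ii), $x\le x_1$, so $q_1=\alpha/z\le\bar q$. Now
\[
z(M-\lambda)=\frac{\sigma\alpha}{2}q_1=\frac{\sigma\alpha}{2}(\alpha+xq_1),
\]
and \eqref{eq:key2} follows.

\emph{Case 2: $u>0$ and $q_1<1$.} If $d\le0$, then $M\le\lambda$ and we are done. Otherwise $0<q_0<q_1<1$, and the first-order condition gives $d=T-\lambda+\lambda q_0\le\bar q+\lambda q_0$. By \eqref{eq:ids} and \eqref{eq:Munif},
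\[
z(M-\lambda)\le\frac\sigma2(\alpha-q_0)(\alpha+q_0+xd)\le\frac\sigma2\big(\alpha^2+\bar qx(\alpha-q_0)\big)+\frac\sigma2\lambda xq_0 .
\]
Since $\sigma q_0/2\le H\le q_0$, the last term is at most $\lambda xH=\lambda(w-z)$, and $x(\alpha-q_0)\le\alpha x(1-H)=\alpha y$. This proves \eqref{eq:key2}.

\emph{Case 3: $u>0$ and $q_1=1$.} Here $z\le w\le\alpha\le1/2\le x$. So $z(1+H)\le w$ and $1+y\ge2-\alpha$. By \eqref{eq:Munif}, inequality \eqref{eq:key} reduces to
\[
z(2\bar q-d^2)\le\tfrac12\alpha(\alpha+\bar q)(2-\alpha).
\]
Both sides are affine in $\bar q$, and the inequality is clear at $\bar q=0$. It remains to check $\bar q=1$. There the right side is $\alpha+\alpha^2(1-\alpha)/2\ge\alpha+\alpha^2/4$, and the left side is at most $z(1+2q_0)=\alpha+(3z-1)q_0$. This settles $z\le1/3$. For $z>1/3$, we use $q_0=(\alpha-z)/x\le2(\alpha-z)$ to get
\[
(3z-1)q_0\le2(3z-1)(\alpha-z)\le(3\alpha-1)^2/6\le\alpha^2/6 .
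\]
This completes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:curv}}

We prove by induction that, on $(x_1,1)$,
\begin{equation}\label{eq:ind}
V_n''\le\frac{\alpha(1-\eta)}{z^2}\qquad\text{and}\qquad U_n''\le\frac{\alpha}{w^2}.
\end{equation}
These inequalities are meant in the sense of distributions. Thus the second says that $U_n+\alpha\log w$ is concave, and the lemma follows on letting $n\to\infty$. The chain-rule estimates below are justified by mollifying the outer function on compact subintervals. Note that
\[
\eta\le\sigma\bar q\le\min\{\sigma,\tau\}\le1/2 .
\]
In particular, $V_0=0$ satisfies the first inequality.

\emph{Step 1: Background mobility.} Assume the bound on $V_n''$. The map $g$ takes $(x_1,1)$ into itself, and $g''=-2\delta$. By Lemma~\ref{lem:slope}(i), (iii) and \eqref{eq:e},
\[
U_n''(y)\le\gamma e(y)^2\,\frac{\alpha(1-\eta)}{w^2}+\frac{2\gamma\delta\Pi}{1-g(y)}\le\frac{\alpha(1-\eta)+\alpha\eta}{w^2}=\frac{\alpha}{w^2}.
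\]

\emph{Step 2: Restricting the actions.} If $x_1=0$, let $\hat U=U_n$. Otherwise, let $\hat U$ agree with $U_n$ on $[x_1,1]$, and extend it linearly to $[0,x_1]$ using the right derivative at $x_1$. Then $\hat U''\le\alpha/w^2$ and $0\le-\hat U'\le T/(1-\alpha)$ on all of $(0,1)$.

Both $-U_n'$ and $-\hat U'$ are at most $c$ on $(0,x_1)$. At a state $x>x_1$, the smallest feasible action has $y\ge\min\{x,1-\alpha\}\ge x_1$. By Lemma~\ref{lem:test}(i), every maximizer for either continuation value has $y\ge x_1$. Hence $V_{n+1}=\cB\hat U$ on $(x_1,1)$.

Every maximizer has $d\le T$. It also has $d\ge0$. Otherwise $q_0>\alpha>q_1$, so that $(1+\frac{T}{1-\alpha})\theta_0<Q_1(\alpha)<\theta_1$, and lowering $u$ is profitable. The conditions $0\le d\le T$ are equivalent to
\[
x(\alpha-Tz)\le u\le\alpha x .
\]
They define a convex set, because the left side is convex in $x$.

\emph{Step 3: Interpolating two maximizers.} Take maximizers at two distinct states in $(x_1,1)$ and join them by a segment in the $(x,u)$ plane, parametrized by $z$. Along the segment, $0\le d\le T$. The function $f=R+\hat U(Y)$ is at most $V_{n+1}$ there, with equality at both ends. So it suffices to prove $f''\le\alpha(1-\eta)/z^2$.

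Put $p=1-q_0$, $r=1-H$ and $\xi=x(q_0'+d)$, where the prime denotes $d/dz$ along the segment. Differentiating $xq_0+zq_1=\alpha$ gives $zq_1'=-(xq_0'+d)$. Since $u$ is affine in $z$, we obtain
\[
R''=-\sigma x(q_0')^2-\sigma z(q_1')^2=-\sigma d^2-\frac{\sigma\xi^2}{xz},\qquad w'=r-pa+\sigma p\xi,\qquad\text{where }a=\sigma xd .
\]
As $Y$ is convex and $\hat U$ is nonincreasing, $f''\le R''+\alpha(w')^2/w^2$. Set
\[
K=1-\eta+\frac{\sigma(\alpha-q_0)^2}{\alpha}\ge\frac12 .
\]
Since $zd=\alpha-q_0$, we need to show
\[
\frac{\alpha}{w^2}(r-pa+\sigma p\xi)^2\le\frac{\alpha K}{z^2}+\frac{\sigma\xi^2}{xz}.
\]
By the Cauchy--Schwarz inequality, this holds for every $\xi$ provided that
\[
\frac{(r-pa)^2}{K}+p^2\,\frac{\sigma\alpha x}{z}\le\Big(\frac wz\Big)^2 .
\]
Let $b=\sigma xq_0/z$. Then $a+b=\sigma\alpha x/z$ and $w/z=1+b(1+p)/2$, so $(w/z)^2-p^2(a+b)\ge1+b-p^2a$. It is therefore enough to prove
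\begin{equation}\label{eq:alg}
(r-pa)^2\le K(1+b-p^2a).
\end{equation}

\emph{Step 4: Proof of \eqref{eq:alg}.} Since $d\ge0$, we have $q_0\le\alpha\le1/2$, so $p\ge1/2$. Since $T>\alpha$, we have $\sigma\le1/(1+\alpha)\le1/(1+q_0)$. Thus
\[
H\le\frac{q_0(2-q_0)}{2(1+q_0)}\le\frac14,
\]
where the last inequality is equivalent to $(1-q_0)(1-2q_0)\ge0$. Also $0\le a\le\sigma d\le\min\{\sigma p,1-\sigma\}$. In summary,
\begin{equation}\label{eq:ranges}
r\ge\max\{p,\tfrac34\},\qquad0\le a\le\frac{p}{1+p}\le\frac12 .
\end{equation}
Next, expand
\[
K=1-2\sigma q_0+\frac{\sigma q_0^2}{\alpha}-\frac\sigma2(\bar q-\alpha).
\]
We have $r^2=1-2\sigma q_0+\sigma q_0^2+H^2\le1-2\sigma q_0+2\sigma q_0^2$. Moreover $x\ge x_1$ gives $\bar q\le\alpha/z$, so $\sigma(\bar q-\alpha)\le a+b$. Hence
\[
K\ge K_0:=\max\Big\{\frac12,\ r^2-\frac{a+b}{2}\Big\},\qquad\text{and}\qquad K_0\le r^2 .
\]
It follows that
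\begin{align*}
K(1+b-p^2a)-(r-pa)^2&\ge\Big(r^2-\frac{a+b}2\Big)+\frac b2-r^2p^2a-(r-pa)^2\\
&=a\Big(\frac12-(1-rp)^2-p^2a\Big).
\end{align*}
We finish by checking $(1-rp)^2+p^2a\le1/2$, using \eqref{eq:ranges}. If $p\ge3/4$, the left side is at most $(1-p^2)^2+p^2/2\le1/2$. If $1/2\le p\le3/4$, it is at most $(1-3p/4)^2+3p^2/7$. This convex function takes the values $223/448$ and $775/1792$ at the endpoints, and both are below $1/2$. This proves \eqref{eq:alg} and completes the induction for \eqref{eq:ind}. \qed

\subsection*{Proof of Theorem~\ref{thm:fail}}

We begin with a bound that holds for any $\beta$. Let $C=2/(1-\gamma)$. If $\sigma\le(1-\gamma)/2$, then $U$ is locally Lipschitz on $(0,1]$ and
\begin{equation}\label{eq:Cy}
-U'(y)\le C/y .
\end{equation}
Indeed, suppose $U_n$ obeys this bound. Lemmas~\ref{lem:static}(ii) and~\ref{lem:env} give $-V_{n+1}'(x)\le(1+\frac{C}{1-\sigma})/x$. Since $yg'(y)\le g(y)$ and $\gamma(1+\frac{C}{1-\sigma})\le C$, the function $U_{n+1}$ obeys it too.

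\xhdr{Parts (a) and (b) when $\beta\ge1$}
Take the uniform model with $\tau=1/2$ and $\sigma\to0$. Then $c\ge T-1\to\infty$. By \eqref{eq:Cy} and Lemma~\ref{lem:test}(i), the state $1-\alpha$ is passive for small $\sigma$. By Lemma~\ref{lem:small}, some smaller state is active.

For the rest of (a) and (b), let $\beta<1$. Lemmas~\ref{lem:static}(ii) and~\ref{lem:env} show by induction that $V$ is Lipschitz, with
\begin{equation}\label{eq:lip}
-U'(y)\le\frac{\gamma g'(y)\,\E S_1}{1-\beta}.
\end{equation}
By Lemma~\ref{lem:small}, it suffices to construct an instance that has a passive state and satisfies $\lambda_*>c(0)$.

\xhdr{Part (a) when $\beta<1$}
Let $y_0=(1-\alpha)/2$ and $\kappa=\alpha^2/(4(1-\beta))$. Choose $c_0$ with $\gamma g'(y_0)\kappa<c_0<\beta\kappa$. For small $\varepsilon>0$, the pair
\[
Q_0(q)=\varepsilon(1-\varepsilon q),\qquad Q_1(q)=\varepsilon(1+c_0-\varepsilon q)+\tfrac12(\alpha-q)^+
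\]
is admissible. As $\varepsilon\to0$, we have $c\to c_0$ uniformly, while $h(0)$ and $\E S_1$ both tend to $\alpha^2/4$. So for small $\varepsilon$ we have $\lambda_*>c(0)$, and \eqref{eq:lip} gives $-U'\le c$ on $[y_0,1-\alpha]$. The state $1-\alpha$ is then passive.

\xhdr{Part (b) when $\beta<1$}
The hypothesis is equivalent to $\delta/(1-\beta)>(1+\delta)^2$. Write $h_0=h(0)=\sigma\alpha^2/2$ and $\rho=(1+\lambda_*/\alpha)^2$. These quantities do not depend on $\tau$, and $\lambda_*\to0$ as $\sigma\to0$. Fix $\sigma\le1/2$ so small that
\[
\alpha+\lambda_*<\tfrac12,\qquad\gamma(1-\sigma)(1+\delta)^2>1,\qquad\varepsilon:=2\gamma\Big(\frac{\delta}{1-\beta}-\rho(1+\delta)^2\Big)>0 .
\]
Consider any $T\in(\alpha,\alpha+\lambda_*)$. In the one-generation problem $d\le T$, so $q_1=\alpha+xd<1$. If $d<0$, then $M\le\lambda$. If $d\ge0$, then $q_1^2-q_0^2=d(2\alpha-d)+2xd^2\le\alpha^2+2xT^2$. In both cases,
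\[
M(x,\lambda)\le\lambda+h_0(1+2\rho x).
\]
Let $\kappa\ge0$, and suppose $\lambda\le\lambda_*-\kappa h_0y_+$ for some $y_+\ge(1-\sigma)g(y)$. Using $\lambda_*+h_0=h_0/(1-\beta)$ and $g'(y)g(y)\le(1+\delta)^2y$, we obtain
\begin{equation}\label{eq:boot}
\gamma g'(y)M(g(y),\lambda)\le\lambda_*-h_0\big(\varepsilon y+\kappa\gamma(1-\sigma)g'(y)g(y)\big).
\end{equation}
With $\kappa=0$, Lemma~\ref{lem:env} and induction on $n$ give $-U_n'\le\lambda_*$, so $-U'\le\lambda_*$.

Choose $y_0\in(0,1/2]$ such that $\gamma(1-\sigma)g'(y)g(y)\ge y$ on $(0,y_0]$, and put $y_j=2^{-j}y_0$. Since $g(y)\le2y$, Lemma~\ref{lem:env} and \eqref{eq:boot} with $\kappa=j\varepsilon$ show by induction on $j$ that
\[
-U'(y)\le\lambda_*-j\varepsilon h_0y\qquad\text{on }(0,y_j).
\]
Fix $j$ with $j\varepsilon h_0\ge2$. Neither $j$ nor $y_j$ depends on $T$, so we may now set
\[
T=\alpha+\lambda_*-\tfrac14\min\{\lambda_*,y_j\}.
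\]
Then $c(0)<\lambda_*$. On $[y_j/4,y_j/2]$ we have
\[
c(y)=T-\alpha-\frac{\alpha y}{w}\ge\lambda_*-2y\ge-U'(y).
\]
By Lemma~\ref{lem:test}(i), the state $y_j/2$ is passive.

\xhdr{Part (c)}
Let $\tau=1/2$ and $b=1-\alpha$. Let $\chi(x)=1/2$ for $x>b$, and $\chi(x)=0$ otherwise. For $a\in(0,1)$ and $i\in\mathbb Z$, put $a_i=g^{-i}(a)$, and define
\[
P(a)=\prod_{i\ge1}\frac{g'(a_i)}{1+\delta},\qquad F(a)=P(a)\sum_{t\ge0}\gamma^t(g^t)'(a)\,\chi(g^t(a)).
\]
As $i\to\infty$, the points $a_i$ tend to $0$ geometrically, locally uniformly in $a$. So $P$ is positive and continuous. Concavity of $g^t$ gives $(g^t)'(a)\le1/a$, so the series converges locally uniformly in $(a,\gamma)$. Its terms with $t\ge1$ are continuous near $a=b$. Hence $F$ jumps upward at $b$, by $P(b)/2$.

\medskip
\noindent\emph{Claim.} Fix $\gamma$ with $\beta>1$, and fix $a\in(g^{-1}(b),g(b))\setminus\{b\}$. If $n\to\infty$ and $n^2\sigma\to0$, then $-U'=(F(a)+o(1))\beta^n$ uniformly almost everywhere on $((1-\sigma)a_n,a_n)$.
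\medskip

To prove the claim, consider a shadow price $\lambda$ at a regular state $x$, as supplied by Lemma~\ref{lem:env}. By \eqref{eq:Cy}, we may take $\lambda\le C/((1-\sigma)x)$. If $x<b$, then $q_1<1$. If $x>b$ and $\sigma$ is small, then $\lambda\le T-1$. In that case $(1+\lambda)\theta_0<\tau\le\theta_1$ for every feasible action, so $q_1=1$. In both cases \eqref{eq:Munif} gives
\begin{equation}\label{eq:approx}
|M(x,\lambda)-\lambda-\chi(x)|\le\sigma(1+\lambda).
\end{equation}

Let $J_t=((1-\sigma)^{t+1}a_{n-t},\,a_{n-t})$, and let $\ell_t^-$ and $\ell_t^+$ be the essential infimum and supremum of $-U'$ on $J_t$. The map $g$ is concave with $g(0)=0$. So if $y\in J_t$, then both $g(y)$ and every feasible $Y(g(y),u)$ lie in $J_{t+1}$.

Fix an integer $s\ge1$. For large $n$, all $t<n+s$ and all $y\in J_t$, we have
\[
\chi(g(y))=\chi(a_{n-t-1}),\qquad g'(y)=(1+O(n\sigma))\,g'(a_{n-t}).
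\]
Here we use that the orbit of $a$ stays a positive distance from $b$, and that $g'(a_{n-t})\ge g'(a_{-s})>0$. Lemma~\ref{lem:env} and \eqref{eq:approx} now give
\[
\ell_t^+\le(1+O(n\sigma))\,\gamma g'(a_{n-t})\big(\ell_{t+1}^++\chi(a_{n-t-1})\big)+O(\sigma),
\]
together with the corresponding lower bound for $\ell_t^-$ in terms of $\ell_{t+1}^-$.

Iterate these inequalities $n+s$ times. The multiplicative errors combine to $1+o(1)$, and the additive errors total $O(n\sigma\beta^{n+s})=o(\beta^n)$. Moreover $\chi(a_i)=0$ for $i\ge1$, and $\gamma^n(g^n)'(a_n)=(P(a)+o(1))\beta^n$. Thus, up to $o(1)$, both $\ell_0^-/\beta^n$ and $\ell_0^+/\beta^n$ lie between
\[
P(a)\sum_{t=0}^{s}\gamma^t(g^t)'(a)\,\chi(g^t(a))
\]
and this sum plus $P(a)\gamma^s(g^s)'(a)\ell_{n+s}^+$. By \eqref{eq:Cy}, the added term is at most $2C\gamma^s/a^2$ for large $n$. Letting $s\to\infty$ proves the claim.

We now choose the parameters. At $\gamma=1/(1+\delta)$, use the jump of $F$ to pick $a<b<a'<g(a)$ with $F(a)<F(a')$. By continuity in $\gamma$, we can raise $\gamma$ slightly and find a number $F^*$ such that
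\[
\beta>1\qquad\text{and}\qquad\beta^kF(a)<F^*<F(a').
\]
Set $\sigma=1/(2F^*\beta^N)$ for a large integer $N$. Then $T=F^*\beta^N$, and $T-1\le c\le T$. Apply the claim to $a$ and to $a'$, for each $n\in\{N+1,\dots,N+k\}$. For large $N$ it gives
\[
-U'<T-1\ \text{ on }((1-\sigma)a_n,a_n),\qquad-U'>T\ \text{ on }((1-\sigma)a_n',a_n').
\]
By Lemma~\ref{lem:test}, each $a_n$ is passive and each $a_n'$ is active. Finally, $a<a'<g(a)$ implies $a_n<a_n'<a_{n-1}$, so these $2k$ states alternate. \qed

\end{document}
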